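# SAMPLES VERSUS SAMPLING ROUNDS IN $\mathcal S$-RECTANGULAR $\chi^2$ ROBUST REINFORCEMENT LEARNING: THE MINIMAX TRADE-OFF AT FIXED DISCOUNT AND HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study distributionally robust reinforcement learning (DR-RL) with $S$ states, $A$ actions and a $\chi^2$ budget $A\rho$ shared among the actions of each state. Recent work shows that balanced sampling from a generative model has a cost quadratic in $A$, while its lower bound for adaptive sampling is linear in $A$. We determine how much of this gap can be recovered in $R$ rounds of sampling. Fix the discount factor $\gamma\in[3/4,1)$ and $\rho>0$, and suppose that $S\gtrsim A\log A$ and $\varepsilon\lesssim(A\log A)^{-1/2}$. For every $R\ge1$, the minimax number of samples needed to learn an $\varepsilon$-optimal robust policy is

$$\widetilde\Theta\left(\frac{SA}{\varepsilon^2}\,\max_{k\ge1}\Big(A^{1+\frac12+\cdots+\frac1k}\,\gamma^{2R}\Big)^{1/k}\right).$$

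Hence, for polynomially large $S$ and $1/\varepsilon$, reaching a cost linear in $A$ up to logarithms takes $(1+o(1))\frac{\log A\,\log\log A}{2\log(1/\gamma)}$ rounds. The lower bound also tracks the horizon. When $A$ and $A\rho$ exceed a constant and $S\gtrsim A\log A/(1-\gamma)$, the first $1/(1-\gamma)$ rounds improve on balanced sampling by at most logarithmic factors. For general $R$, we do not determine the exponent of the horizon.

## 1 INTRODUCTION

Reinforcement learning is often carried out in a simulator whose dynamics only approximate those met at deployment. DR-RL guards against this mismatch by evaluating a policy under the worst transition kernel near the nominal one (Iyengar, 2005; Wiesemann et al., 2013). Simulation has two costs: the number of samples, and the number of times the learner must wait for results before choosing further queries. For ordinary Markov decision processes (MDPs), these costs do not compete. A single batch, spread evenly over the state–action pairs, is minimax optimal up to logarithms (Azar et al., 2013; Agarwal et al., 2020).

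Under $\mathcal S$-rectangular uncertainty, the adversary divides one budget among the actions of a state. An action that can absorb much of the budget needs many samples. Which actions do so depends on the unknown value function, so the learner has a reason to adapt.

Write $H=1/(1-\gamma)$. For the $\chi^2$ budget $A\rho$, Anonymous (2026) gives the following rates:

$$\text{Balanced sampling:}\quad\widetilde\Theta\left(\frac{SAH^3}{\varepsilon^2}+\frac{SA^2\rho H^4}{\varepsilon^2}\right),\tag{1}$$

$$\text{Adaptive sampling:}\quad\Omega\left(\frac{SH^3}{\varepsilon^2}+\frac{SA\rho H^4}{\varepsilon^2}\right).\tag{2}$$

They differ by a factor $A$, and that paper leaves adaptive sampling open. This leads to our question:

> *How far can the balanced rate be improved by a learner that samples in $R$ rounds?*

Let $h_k=1+\frac12+\dots+\frac1k$. The answer is governed by

$$F_R=\max_{k\ge1}\big(A^{h_k}\gamma^{2R}\big)^{1/k}.\tag{3}$$

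At first, each round multiplies $F_R$ by $\gamma^2$. Once $F_R$ reaches $A^{1/2}$, each round multiplies it only by $\gamma$. In general, between $A^{1/k}$ and $A^{1/(k+1)}$ the factor is $\gamma^{2/k}$.

Our contributions, all for $\gamma\ge3/4$, are as follows.

- **A lower bound in terms of the number of rounds.** Every $R$-round learner needs $\widetilde\Omega(SA\rho H^4F_R/\varepsilon^2)$ samples. This holds when $S\ge8AH\log A$, $\varepsilon$ is small enough, and $\min\{1,\rho\}F_R$ exceeds a constant. In particular, (1) remains optimal up to logarithms for $R\le H$.
- **An algorithm that matches it at fixed $\gamma$ and $\rho$.** The two bounds determine the dependence on $S$, $A$, $\varepsilon$ and $R$ up to logarithms. They also agree in $H$ and $\rho$ when $\rho\ge1/H$ and $\gamma^{2R}\sqrt A\ge H$.
- **Round complexities with exact leading constants.** For fixed $\gamma,\rho$ and polynomially large $S$ and $1/\varepsilon$, a budget of $SA^{1+1/k}/\varepsilon^2$ samples takes $(h_k-1+o(1))\frac{\log A}{2\log(1/\gamma)}$ rounds. A nearly linear budget takes $(1+o(1))\frac{\log A\log\log A}{2\log(1/\gamma)}$ rounds.

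## 2 RELATED WORK

**Sample Complexity of DR-RL.** Yang et al. (2022) gave finite-sample bounds under both $\mathcal{SA}$- and $\mathcal S$-rectangularity. Shi et al. (2023) nearly settled the $\mathcal{SA}$-rectangular $\chi^2$ case, and Wang et al. (2026) sharpened the bounds for KL sets. Li et al. (2025) treat shared divergence budgets, with rates that depend on the smallest positive transition probability. The closest work is Anonymous (2026), which gives (1) and (2). The algorithms in these papers use one balanced batch.

**Limited Adaptivity.** Trade-offs between rounds and samples are known for bandits (Perchet et al., 2016; Agarwal et al., 2017; Tao et al., 2019). Our decoy actions adapt an idea used in lower bounds for arm identification, where progressively fewer arms are progressively harder to reject. Batch lower bounds in reinforcement learning have come from online exploration (Zhang et al., 2022) or function approximation (Johnson et al., 2024). In our setting the model is tabular and every pair can be queried.

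**Techniques.** Chasing hidden pointers is the classical way to force many rounds (Papadimitriou & Sipser, 1984; Nisan & Wigderson, 1993). Our algorithm uses elimination in the style of Karnin et al. (2013), the monotone value iteration of Sidford et al. (2018), and the absorbing-state argument of Agarwal et al. (2020). Treating the shared budget as an allocation over rows, with concentration uniform in the radius, follows Anonymous (2026).

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Notations.** Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\beta=A\rho$. Throughout, $A\ge2$ and $\gamma\in[3/4,1)$. We use $\chi^2(Q\|P)=\sum_x(Q(x)-P(x))^2/P(x)$, which is infinite unless $Q\ll P$. Including a factor $1/2$ would only rescale $\rho$. A tilde hides powers of $\log(SAH(1+\rho)/\varepsilon)$.

### 3.1 Distributionally Robust MDPs

Rewards $r(s,a)\in[0,1]$ are known and the nominal kernel $P$ is unknown. A kernel $Q$ is *feasible* if $\sum_a\chi^2(Q_{s,a}\|P_{s,a})\le\beta$ at every state $s$. For a stationary randomized policy $\pi$, let $V^\pi$ be its smallest discounted value over feasible kernels, and let $V^*=\max_\pi V^\pi$.

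For a distribution $p$ on states, define

$$\mu_p(b;V)=\min\{\mathbb E_q[V]:\chi^2(q\|p)\le b\},\qquad\mathcal B=\Big\{b\in\mathbb R_{\geq0}^A:\sum_ab_a\le\beta\Big\}.$$

The robust Bellman operators are

$$(\mathcal T_\pi V)(s)=\min_{b\in\mathcal B}\sum_a\pi(a|s)\big[r(s,a)+\gamma\mu_{P_{s,a}}(b_a;V)\big],\qquad\mathcal TV=\max_\pi\mathcal T_\pi V.$$

They are monotone $\gamma$-contractions with fixed points $V^\pi$ and $V^*$ (Wiesemann et al., 2013).

### 3.2 Generative Model with $R$ Rounds

In each round, the learner chooses how many independent samples to draw from each $P_{s,a}$. The choice may depend on its random seed and on the outcomes of earlier rounds. After $R$ rounds it returns a stationary randomized policy $\widehat\pi$.

Let $N_R^*$ be the least $N$ such that some learner, using at most $N$ samples in total, achieves $\|V^*-V^{\widehat\pi}\|_\infty\le\varepsilon$ with probability at least $3/4$ on every instance.

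## 4 ALGORITHM WITH $R$ ROUNDS

Let $\iota$ be a sufficiently large constant times $\log(SAH(1+\rho)/\varepsilon)$, and define

$$\overline F_R=\max_{k\ge1}H^{1-1/k}\big(A^{h_k}\gamma^{2R}\big)^{1/k}.$$

### 4.1 Batched Robust Backup

The inputs are a state $s$, a vector $V\in[0,H]^S$, a precision $\xi>0$ and a ratio $\varphi\ge2$. Let $d\ge0$ be the least integer with $\varphi^{d+1}\ge A$, and set

$$A_k=\lceil A/\varphi^k\rceil,\qquad\beta_k=\beta/A_{k+1},\qquad\nu_k=\lceil\iota(1+\beta_k)H^2/\xi^2\rceil.$$

Initially all actions are active. In batch $k=0,\dots,d$, draw $\nu_k$ fresh samples for each active action $a$. With $\widehat p$ their empirical distribution, put

$$g_{a,k}(b)=r(s,a)+\gamma\Big[\mu_{\widehat p}(b;V)-H\sqrt{(1+b)\iota/\nu_k}\Big].$$

Keep active the $A_{k+1}$ actions with the largest $g_{a,k}(\beta_k)$.

Finally, let $g_a$ be the pointwise maximum of the functions $g_{a,k}$ computed for $a$. Return the value $v_s$ and a maximizer $\pi_s$ of

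$$\max_{\pi\in\Delta(\mathcal A)}\ \min_{b\in\mathcal B}\ \sum_a\pi(a)g_a(b_a).$$

### 4.2 Warm Start and Sweeps

Set $\varphi_i=4\overline F_R\gamma^{-2i}/H$, and let $T$ be the number of integers $i\ge0$ with $\varphi_i<A/H$.

**Warm start.** Put $\zeta=\varepsilon\gamma^{-T}/(12H)$ and draw $\lceil\iota(1+\beta)H^2/\zeta^2\rceil$ samples per pair. Let $\widehat V$ and $\pi$ be the optimal value and an optimal policy of the empirical robust MDP. Set $V=(\widehat V-3H\zeta)_+$.

**Sweeps.** For $i=T-1,\dots,0$, run the backup at all states in parallel, with the current $V$, ratio $\varphi_i$ and precision $\xi_i=\varepsilon\gamma^{-i}/(4T)$. Wherever $v_s>V(s)$, replace $V(s)$ by $v_s$ and $\pi(\cdot|s)$ by $\pi_s$. Return the final $\pi$.

Batch $0$ of every sweep is non-adaptive, so it is drawn in the first round along with the warm start. Every other batch takes one round.

## 5 MINIMAX OPTIMALITY

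### 5.1 Upper Bound

**Theorem 1 (Upper bound with $R$ rounds).** *For $\rho\ge0$, $\varepsilon\in(0,1]$ and $R\ge1$, the algorithm of Section 4 uses at most $R$ rounds and shows that*

$$N_R^*=\widetilde O\left(\frac{SAH^4}{\varepsilon^2}\big(H+\rho\overline F_R\big)\right).$$

### 5.2 Lower Bound

**Theorem 2 (Lower bound with $R$ rounds).** *There is a universal $c>0$ with the following property. Put $\Lambda=\log(AH)$, and suppose that*

$$\min\{1,\rho\}F_R\ge2^{10},\qquad S\ge8AH\log A,\qquad0<\varepsilon\le cH\sqrt{\frac{F_R}{A\Lambda}}.\tag{4}$$

*Then*

$$N_R^*\ge\frac{c}{\Lambda^8}\cdot\frac{SA\rho H^4}{\varepsilon^2}\,F_R.$$

### 5.3 Sample-Complexity Consequences

**Corollary 1 (The full trade-off).** *Fix $\gamma$ and $\rho>0$. If $S\ge8AH\log A$ and $\varepsilon\le c/\sqrt{A\log A}$, then for every $R\ge1$,*

$$N_R^*=\widetilde\Theta\big(SAF_R/\varepsilon^2\big),$$

*with constants depending only on $\gamma$ and $\rho$.*

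**Corollary 2 (Tightness in all parameters).** *Assume (4) and $\varepsilon\le1$. Suppose either that $R\le H$, or that $\rho\ge1/H$ and $\gamma^{2R}\sqrt A\ge H$. Then, with universal constants,*

$$N_R^*=\widetilde\Theta\left(\gamma^{2R}\,\frac{SA^2\rho H^4}{\varepsilon^2}\right).$$

**Corollary 3 (Round complexity).** *Fix $\gamma$, $\rho>0$ and $C_1\ge2$. Let $A\to\infty$ with $A^2\le S\le A^{C_1}$ and $A^{-C_1}\le\varepsilon\le1/A$. Let $R(g)$ be the least $R$ with $N_R^*\le gSA/\varepsilon^2$. For every fixed integer $k\ge2$ and every sufficiently large constant $a$,*

$$R(A^{1/k})\sim\frac{(h_k-1)\log A}{2\log(1/\gamma)},\qquad R(\log^aA)\sim\frac{\log A\,\log\log A}{2\log(1/\gamma)}.$$

**Remark 1 (Discussion).** Since $\overline F_R\le HF_R$, the two theorems differ by at most $\widetilde O(H)$ wherever both apply. Outside Corollary 2 we do not resolve this factor. Some restriction on $\varepsilon$ is necessary. At fixed $\varepsilon$, $\gamma$ and $\rho$, a constant number of sweeps from $V=0$ suffices. Taking $\varphi=A^{1/k}$ in each sweep then gives $\widetilde O(SA^{1+1/k})$ samples in $O(k)$ rounds.

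## 6 PROOF SKETCH AND TECHNIQUE NOVELTY

**Upper Bound.** Ignore factors of $H$ and logarithms, and consider a budget of $fSA\rho/\varepsilon^2$ samples. An error made $i$ sweeps before the end is damped by $\gamma^i$, so accurate estimates in that sweep are cheaper by $\gamma^{2i}$. The sweep can afford to shrink the active set by the ratio $f\gamma^{-2i}$ per batch. The total number of rounds is therefore about

$$\#\{(i,k):i\ge0,\ k\ge1,\ (f\gamma^{-2i})^k\le A\}.\tag{5}$$

This counts lattice points under a hyperbola, which is where the harmonic numbers in (3) come from.

**Lower Bound Design and Proof.** We show that almost every point in (5) costs a round. The hard MDP is layered, and each action has a small hidden probability of falling into a zero-reward sink. Hidden permutations define a path that avoids the sink. There are three ingredients.

1. The adversary can turn a rare self-loop into a trap. One transition per layer then suffices to carry information, which gives the exact factor $\gamma^2$.
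2. Each informative action is hidden among decoys. A decoy that needs $n$ samples to reject costs the adversary a budget proportional to $n$. With a harmonic distribution of difficulties, the adversary can afford all relevant decoys at once, while the learner needs several rounds to eliminate them.
3. Permutations keep the unexplored part of the path nearly uniform. Queries made ahead of time rarely help, and this avoids losing a factor $H$.

## 7 CONCLUSION

For fixed discount and radius, sufficiently many states and high accuracy, we determined the minimax sample complexity of shared-budget $\chi^2$ DR-RL for every number of rounds, up to logarithms. The quadratic action dependence of balanced sampling can be removed only at the pace given by (3). Small state spaces and the horizon exponent for general $R$ are not settled here.

## A NOTATIONS AND BASIC FACTS

Put $\lambda=2\log(1/\gamma)$. Since $\gamma\ge3/4$, we have

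$$2/H\le\lambda\le8/(3H)\le2/3,\qquad\gamma^{-2}\le2.$$

As $k\to\infty$, the terms defining $F_R$ and $\overline F_R$ tend to $1$ and $H$ from above. Both maxima therefore exist. Together with $h_k\le k$, this gives $1\le F_R\le A$ and $H\le\overline F_R\le HF_R$.

For $V\in[0,H]^S$, the $\chi^2$ dual formula (Iyengar, 2005; Shi et al., 2023) is

$$\mu_p(b;V)=\max_{z\in[0,H]}\Big\{\mathbb E_p[V\wedge z]-\sqrt{b\,\mathrm{Var}_p(V\wedge z)}\Big\}.\tag{6}$$

Thus $\mu_p$ is continuous, convex and nonincreasing in $b$. By its definition, it is also 1-Lipschitz in $V$.

**Lemma 1.** *Fix $V\in[0,H]^S$, and let $\widehat p$ be the empirical distribution of $n$ independent samples from $p$. For a universal $C$, with probability at least $1-\delta$,*

$$|\mu_{\widehat p}(b;V)-\mu_p(b;V)|\le CH\sqrt{(1+b)\log(2n/\delta)/n}\qquad\text{for all }b\ge0.$$

*Proof.* The case $n=1$ is trivial. Let $n\ge2$. By Maurer & Pontil (2009, Theorem 10), the square root of the unbiased sample variance of a $[0,H]$-valued variable is within $H\sqrt{2\log(2/\delta')/(n-1)}$ of its standard deviation, with probability at least $1-\delta'$. Normalizing by $n$ instead changes it by at most $H/n$.

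Apply this bound and Hoeffding's inequality to $V\wedge z$ on a grid of spacing $H/n$. Means and standard deviations are 1-Lipschitz in $z$. A union bound and (6) finish the proof. □

## B UPPER BOUND

Each batch is independent of the vector $V$ at which it is used. The number of batches and their sizes are polynomial in the parameters. By Lemma 1 and the choice of $\iota$, with probability at least $3/4$ every estimate used below from $\nu$ samples has error at most $H\sqrt{(1+b)\iota/\nu}$. We work on this event.

**Lemma 2 (Backup).** *The backup satisfies $(\mathcal TV)(s)-2\xi\le v_s\le(\mathcal T_{\pi_s}V)(s)$. Each batch uses at most $A+\iota(A+2\varphi\beta)H^2/\xi^2$ samples.*

*Proof.* The sample count follows from $A_k\le2\varphi A_{k+1}$.

Put $G_a(b)=r(s,a)+\gamma\mu_{P_{s,a}}(b;V)$. Then $g_{a,k}\le G_a$ everywhere, which gives the upper bound on $v_s$. Also $g_{a,k}\ge G_a-2\xi$ on $[0,\beta_k]$.

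The functions $g_a$ are convex and continuous. By the minimax theorem, some $b\in\mathcal B$ satisfies $g_a(b_a)\le v_s$ for all $a$.

Suppose that $a$ is dropped in batch $k$. One of the $A_{k+1}$ retained actions $a'$ has $b_{a'}\le\beta_k$, so

$$g_{a,k}(\beta_k)\le g_{a',k}(\beta_k)\le g_{a',k}(b_{a'})\le v_s.$$

Hence $g_{a,k}(b_a\wedge\beta_k)\le v_s$. The same holds for the final survivor with $k=d$, because $\beta_d=\beta$. For every $a$ we obtain

$$G_a(b_a)\le G_a(b_a\wedge\beta_k)\le v_s+2\xi.$$

Therefore $(\mathcal TV)(s)\le v_s+2\xi$. □

**Lemma 3 (Warm start).** *The warm start satisfies $V\le\mathcal T_\pi V$ and $V^*-V\le6H\zeta$.*

*Proof.* For a state $s$ and $z\in[0,H]$, let $\widehat V^{s,z}$ be the fixed point of the empirical optimality operator with coordinate $s$ held at $z$. This vector is independent of the samples at $s$. It is 1-Lipschitz in $z$, and it equals $\widehat V$ when $z=\widehat V(s)$.

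Apply Lemma 1 to the rows at $s$ and the vectors $\widehat V^{s,z}$, with $z$ on a grid of spacing $\zeta$. This gives $\|\widehat{\mathcal T}_{\pi'}\widehat V-\mathcal T_{\pi'}\widehat V\|_\infty\le3\zeta$ for every policy $\pi'$.

It follows that $\widehat V\ge V^*-3H\zeta$, and that $U=\widehat V-3H\zeta$ satisfies $U\le\mathcal T_\pi U$. Since $0\le\mathcal T_\pi0$, monotonicity gives $U_+\le\mathcal T_\pi U_+$. □

*Proof of Theorem 1.*

**Accuracy.** A sweep from $(V,\pi)$ to $(V',\pi')$ gives

$$V'\le\mathcal T_{\pi'}V\le\mathcal T_{\pi'}V',\qquad V'\ge\mathcal TV-2\xi_i.$$

Hence the final pair satisfies $V\le V^\pi$, and

$$V^*-V^\pi\le6H\zeta\gamma^T+\sum_{i<T}2\gamma^i\xi_i\le\varepsilon.$$

**Samples.** Since $\varphi_T\ge A/H$, we have $A\gamma^{2T}\le4\overline F_R$. The warm start therefore costs $\widetilde O(S(A+\beta\overline F_R)H^4/\varepsilon^2)$.

Next, $\varphi_0\ge4$ and $T=O(H\log A)$, so the sweeps contain $\widetilde O(H)$ batches. The ratio $\varphi_i/\xi_i^2$ does not depend on $i$. Each batch thus costs $\widetilde O(S(A+\beta\varphi_0)H^4/\varepsilon^2)$ over all states. Summing gives the stated bound.

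**Rounds.** Put $y_k=\min\{A/H,A^{1/k}\}$, which is nonincreasing in $k$. The number of rounds after the first is

$$\sum_{k\ge1}\#\{i\ge0:\varphi_i<y_k\}.$$

Let $K$ be the number of indices with $y_k>\varphi_0$. If $K=0$, there is only one round. Otherwise, use $\varphi_0\ge4(A^{h_K}\gamma^{2R}/H)^{1/K}$ and $\log4\ge2\lambda$ to bound the sum by

$$K+\frac{h_K\log A-\log H-K\log\varphi_0}{\lambda}\le K+R-\frac{K\log4}{\lambda}\le R-1.\qquad\square$$

## C LOWER BOUND

Assume (4) throughout this section.

### C.1 Parameters

Put $f=F_R/32$, so that $32\le f\le A/32$ and $\rho f\ge32$. Let $L$ be the number of integers $i\ge0$ with $f\gamma^{-2i}\le A/2$. For $0\le i<L$, define:

- $f_i$, the largest power of two not exceeding $f\gamma^{-2i}$, with $f_{-1}=f_0$;
- $d_i$, the largest integer with $(f\gamma^{-2i})^{d_i}\le A/2$.

Then $f_i/f_{i-1}\in\{1,2\}$, $1\le d_i\le\log A$, $1\le L\le H\log A$ and $\gamma^{-2L}\le A/f$.

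Let $K$ attain the maximum in (3). Counting the pairs $(i,k)$ with $k\le\min\{d_i,K\}$ gives

$$\sum_{i<L}d_i\ge\sum_{k=1}^K\frac{k^{-1}\log(A/2)-\log f}{\lambda}\ge R+\frac{\log16}{\lambda}\ge R+H.\tag{7}$$

Set

$$m_i=f_i^{d_i-1},\qquad\omega_i=\frac4{\rho f_i},\qquad q_i=\frac{32\varepsilon\gamma^{-i}}{H^2},\qquad n_i=\frac{\beta}{24\Lambda q_i^2}.$$

For sufficiently small $c$ in (4),

$$2f_im_i\le A,\qquad\omega_i\le\tfrac14,\qquad\sum_i\omega_i\le\tfrac H4,\qquad32\varepsilon\gamma^{-L}\le H,\qquad\frac{m_i}{n_i}\le\tfrac12.\tag{8}$$

The last inequality uses $m_i/n_i\le12\Lambda q_i^2/(\rho f_i)$ and $\Lambda q_i^2\le2^{15}c^2$.

Let $W$ be the largest power of two with $(L+3)W\le S$. Then $W\ge S/(8L)\ge A$.

### C.2 Construction of the Hard MDPs

**States and rewards.** There are layers $0,\dots,L$, each a copy of $[W]$. Split layer $i$ into consecutive *blocks* of $f_{i-1}$ states. The *target* of a block in layer $i<L$ is the block of layer $i+1$ containing the same interval. Its states are numbered by $[f_i]$.

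All states of layer $L$ are absorbing. In each of its blocks, the first state has reward $1$ and the others have reward $0$. There is also an absorbing sink $\bot$ with reward $0$.

Each block of layer $0$ has an additional *root* state. Action $a\le f_0$ at the root moves deterministically to the $a$-th state of the block. Roots and states in layers $i<L$ have reward $1$. Unused actions move to $\bot$, and unused states are absorbing with reward $0$.

**Nominal transitions.** A block in layer $i<L$ has $f_i$ *slots*, divided evenly among its states in a fixed way. For each pair $(u,z)\in[f_i]^2$, the state $s$ owning slot $z$ has a *bundle* of $m_i$ actions. Their *destination* is state $u$ of the target block. By (8), no state needs more than $A$ actions.

Each such action has a *leak* $p$. It moves to

$$\bot\ \text{ w.p. }p,\qquad s\ \text{ w.p. }(1-p)\omega_i,\qquad u\ \text{ w.p. }(1-p)(1-\omega_i).$$

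**The random instance.** Make all the following choices independently.

- Each block in layer $i<L$ receives a uniform permutation $\sigma$ of $[f_i]$. A pair $(u,z)$ is a *match* if $\sigma(u)=z$.
- In each bundle, a uniformly chosen action is the *key*. Its leak is $0$ for a match and $1/n_i$ otherwise.
- Every other action in the bundle is a *decoy*. Its leak is $j/n_i$, with $j$ uniform on $[m_i]$.

Call the rewarding states of layer $L$ *safe*. In earlier layers, call a state safe if it has a zero-leak action with a safe destination. Every block has exactly one safe state.

Choose a uniform block $B_0$ of layer $0$, independently of the instance and the learner. Let $B_{i+1}$ be the target of $B_i$, and call $B_0,\dots,B_L$ the *chain*. Each $B_i$ is uniform among the blocks of its layer.

Write $\sigma_i$ for the permutation of $B_i$, and $u_i$ for the index of the safe state in $B_{i+1}$. Thus $u_{L-1}=1$, and $u_{i-1}$ is the owner of slot $\sigma_i(u_i)$.

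### C.3 Robust Policy-Loss Gap

**Lemma 4.** *With probability at least $0.99$, every $\varepsilon$-optimal policy gives action $u_{-1}$ probability at least $2/3$ at the root of $B_0$.*

*Proof.*

**A feasible adversary.** Consider an unsafe state of $B_i$ with $i<L$, and its actions with the safe destination $u_i$. There are at most $2m_i\le A/f_i$ of them, and all have positive leak. At most two are keys.

For a decoy, $\mathbb Ee^{1/j}\le1+2h_{m_i}/m_i$. The sum of $1/j$ over these decoys thus has exponential moment at most $e^4A^4$. By Markov's inequality, these actions satisfy

$$\sum1/p\le12\Lambda n_i\tag{9}$$

except with probability $e^6A^4(AH)^{-12}$. There are at most $LA\le HA^2$ such states. So (9) holds for all of them with probability at least $0.99$.

Let $Q$ change these actions so that they move to $\bot$ with probability $q_i$ and otherwise stay in place. Leave all other rows nominal. Since $p\le1/2$, a changed row has divergence at most $q_i^2/p+2/\omega_i$. The total at a state is at most

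$$12\Lambda n_iq_i^2+\frac{A}{f_i}\cdot\frac2{\omega_i}=\beta.$$

Thus $Q$ is feasible.

**Loss at unsafe states.** Define

$$\Delta_L=8\varepsilon\gamma^{-L},\qquad\Delta_i=\frac{\gamma(1-\omega_i)}{1-\gamma\omega_i}\Delta_{i+1}.$$

We have $1-2\omega_i/H\le(1-\omega_i)/(1-\gamma\omega_i)\le1$. Hence (8) gives $4\varepsilon\gamma^{-i}\le\Delta_i\le8\varepsilon\gamma^{-i}\le H/4$.

Let $D$ equal $\Delta_i$ at the unsafe states of $B_i$ for $i<L$, and equal $H$ at zero-reward absorbing states. This set of states is closed under $Q$. At an unsafe state $s\in B_i$ with $i<L$, every action satisfies $\gamma Q_{s,a}D\ge\Delta_i$:

- For an unsafe destination, $\gamma Q_{s,a}D\ge\gamma(\omega_i\Delta_i+(1-\omega_i)\Delta_{i+1})=\Delta_i$.
- For the safe destination, the claim is $\Delta_i(1/H+\gamma q_i)\le\gamma q_iH$. This follows from $\Delta_i\le q_iH^2/4$ and $q_i\le1/H$.
- For an unused action, $\gamma H\ge\Delta_i$.

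So $H-D$ is a supersolution of the Bellman equation under $Q$, for every policy. Each unsafe state of $B_0$ therefore has value at most $H-4\varepsilon$ under $Q$.

**Loss at the root.** By absolute continuity, zero-leak actions with safe destinations keep the process in safe states under every feasible kernel. The root thus has optimal robust value $H$. A policy choosing $u_{-1}$ with probability $w$ loses at least $4\gamma\varepsilon(1-w)\ge3\varepsilon(1-w)$. □

### C.4 Decoys Delay the Learner

Fix an $R$-round learner using at most $N$ samples. Generate the samples of each action from two independent sequences of coins. One decides whether a leak occurs, and the other chooses between the self-loop and the destination.

For a key, take the first sequence to be Bernoulli$(1/n_i)$ and call a success an *alarm*. An alarm produces a leak exactly when the pair is not a match. All coins are then independent of the permutations.

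Fix $\eta\in(0,1)$. In layer $i$, put $\theta_k=\eta n_if_i^{k-d_i}$ for $1\le k\le d_i$.

- A pair is *started* in the first round by whose end its key has received more than $\theta_1$ samples or has raised an alarm.
- A pair started in round $t$ is *fast* if its key raises an alarm by the end of round $t+d_i-2$.

**Lemma 5.** *Condition on the chain and all permutations. Fix a pair in layer $i$, and let $M$ be the expected number of samples drawn from its bundle. Then*

$$\mathbb P(\text{started})\le\eta+4\sqrt{\frac{M}{\eta n_i}},\qquad\mathbb P(\text{fast})\le\eta+4\sqrt{\frac{d_iM}{\eta n_if_i}}.$$

*Proof.* Write $m,n,d$ for $m_i,n_i,d_i$. Fix $J\in[m]$, $0<\theta\le n/J$, $\theta'\ge\theta$ and $Y>0$. For an action $a$ in the bundle, let $E_a$ be the event that some round

- begins with at most $\theta$ samples of $a$, none with a leak or alarm, and
- ends with more than $\theta'$ samples of $a$ and at most $Y$ samples of the whole bundle.

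Let $\mathbb P_0$ be the law in which all $m$ actions of the bundle are decoys. Let $\mathbb P_a$ be the law in which $a$ never leaks or raises an alarm and the others are decoys. Coupling the coins gives $\mathbb P(E_a\mid\text{key}=a)\le\mathbb P_a(E_a)$.

Under $\mathbb P_0$, the first $\lfloor\theta\rfloor$ samples of $a$ are free of leaks with probability at least

$$\frac Jm(1-J/n)^{n/J}\ge\frac J{4m}.$$

Given this, the learner's requests have the same law as under $\mathbb P_a$ in every round that begins with at most $\theta$ samples of $a$. Hence $\mathbb P_a(E_a)\le(4m/J)\,\mathbb P_0(E_a)$.

At most $Y/\theta'$ of the events $E_a$ can occur together. Averaging over the position of the key gives

$$\mathbb P(E_{\rm key})\le\frac{4Y}{J\theta'}.\tag{10}$$

Outside an event of probability at most $\eta+M/Y$, the first $\lfloor\eta n\rfloor$ samples of the key contain no alarm and the bundle receives at most $Y$ samples. Assume both.

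A started pair must cross $\theta_1$. Apply (10) with $J=m$ and $\theta=\theta'=\theta_1$ to get

$$\mathbb P(\text{started})\le\eta+\frac MY+\frac{4Y}{\eta n}.$$

A fast pair crosses all $d$ thresholds in at most $d-1$ rounds. Some round therefore takes its key from at most $\theta_k$ samples to more than $\theta_{k+1}$. For each $k<d$, apply (10) with $J=f_i^{d-k}$, $\theta=\theta_k$ and $\theta'=\theta_{k+1}$. This gives

$$\mathbb P(\text{fast})\le\eta+\frac MY+\frac{4dY}{\eta nf_i}.$$

Optimizing over $Y$ proves both bounds. □

### C.5 Following the Hidden Path

View the pairs $(u,z)$ of $B_i$ as a matrix with rows $u$ and columns $z$. Define

$$\alpha_i=\frac{\mathbb E[\#\text{started pairs in }B_i]}{f_i^2},\qquad\alpha_i'=\frac{\mathbb E[\#\text{fast pairs in row }u_i\text{ of }B_i]}{f_i}.$$

**Lemma 6.** *Any guess of $u_{-1}$ based on the learner's output and the chain is correct with probability at most*

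$$\frac2{f_0}+\frac1H\sum_{i<L}d_i(372\alpha_i+10\alpha_i').$$

*Proof.*

**Step 1: a better-informed observer.** Give an observer all the randomness except $\sigma_0,\dots,\sigma_{L-1}$. This includes the chain, the learner's seed, the keys, the decoy leaks and all coins.

Matches will be *disclosed* to the observer over time. At the start of a round, the *frontier* is the largest $i$ for which the match in row $u_i$ of $B_i$ is undisclosed. We call that row the *frontier row*. The observer finds it by following disclosed matches from $u_{L-1}=1$.

In each round, apply the following rules to every $B_i$ with $i<L$.

1. A pair is *tested* when it is started, unless it lies in the current frontier row. A pair is also tested whenever its key raises an alarm.
2. A row or column is *heavy* if it contains at least $f_i/8$ tested pairs. A pair is *covered* if it is tested or lies in a heavy row or column.
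3. At the end of the round, the observer learns which covered pairs are matches. These matches are disclosed.
4. If at least $f_i/8$ matches have been disclosed, layer $i$ is *broken* and all its matches are disclosed.

The observer can reconstruct everything the learner has seen. It therefore knows, at the start of each round, which pairs will be started, tested and covered in that round. Given its history, the $\sigma_i$ are independent, and each is uniform over the permutations consistent with the answers.

**Step 2: the posterior is spread out.** In an unbroken layer, every pair $(u,z)$ that is not a disclosed match satisfies

$$\mathbb P(\sigma_i(u)=z\mid\text{history})\le2/f_i.\tag{11}$$

To prove this, take a consistent $\sigma$ with $\sigma(u)=z$. A heavy row or column contains a disclosed match, so neither row $u$ nor column $z$ is heavy. Hence at least $5f_i/8$ rows $u'$ have an undisclosed match and have both $(u,\sigma(u'))$ and $(u',z)$ untested.

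For such a $u'$, neither row $u'$ nor column $\sigma(u')$ is heavy. Swapping the images of $u$ and $u'$ thus gives a consistent permutation. The result determines both $u'$ and $\sigma$, which proves (11).

Now let the frontier be $j$, and let $-1\le i<j$. Apply (11) to row $u_j$. Independent permutations and the even assignment of slots preserve a density bound of $2$ relative to the uniform distribution. Therefore

$$\mathbb P(u_i=u\mid\text{history})\le2/f_i\qquad\text{for all }u.\tag{12}$$

For $i\ge0$, $u_i$ is also conditionally independent of $\sigma_i$.

**Step 3: few layers are skipped.** Call layer $i$ *skipped* if the match in row $u_i$ gets disclosed although $i$ was the frontier in fewer than $d_i$ rounds.

Every tested pair has been started. The number of covered pairs is at most $17$ times the number of tested pairs. By (11), rule 3 discloses at most $34\alpha_if_i$ new matches in expectation.

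Call a round *early* if it is among the first $d_i-1$ rounds with frontier $i$. These rounds are consecutive. A pair in row $u_i$ that is first tested in an early round was not started before $i$ became the frontier, so it is fast.

A skipped layer must fall under one of five cases.

1. *The layer is broken.* By Markov's inequality, this has probability at most $272\alpha_i$.
2. *Rule 3 discloses the match in row $u_i$ while the frontier exceeds $i$.* By (12) and conditional independence, this has probability at most $(2/f_i)\cdot34\alpha_if_i=68\alpha_i$.
3. *The column of that match becomes heavy in an early round.* At most $8\alpha_if_i$ columns become heavy in expectation. By (11), the probability is at most $16\alpha_i$.
4. *That match is tested in an early round.* At most $\alpha_i'f_i$ pairs in row $u_i$ are first tested in early rounds, in expectation. By (11), the probability is at most $2\alpha_i'$.
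5. *Row $u_i$ becomes heavy in an early round.* Each of its tested pairs is fast or was started while the frontier exceeded $i$. By (12), there are at most $2\alpha_if_i$ pairs of the second kind in expectation. By Markov's inequality, the probability is at most $16\alpha_i+8\alpha_i'$.

Thus layer $i$ is skipped with probability at most $372\alpha_i+10\alpha_i'$.

**Step 4: counting rounds.** If a frontier remains after round $R$, then (12) bounds the conditional probability of a correct guess by $2/f_0$.

Otherwise, each layer $i$ that was not skipped was the frontier for at least $d_i$ rounds. By (7), the sum of $d_i$ over skipped layers is then at least $H$. Markov's inequality finishes the proof. □

### C.6 Proof of Theorem 2

Let $N_i$ be the expected number of samples drawn in layer $i$, and put $x_i=N_i/(Wf_in_i)$. The block $B_i$ receives at most $N_if_i/W$ samples in expectation.

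Average the first bound of Lemma 5 over the $f_i^2$ pairs of $B_i$, and the second over the $f_i$ pairs of row $u_i$. Jensen's inequality gives

$$\max\{\alpha_i,\alpha_i'\}\le\eta+4\sqrt{\Lambda x_i/\eta}.$$

Since $f_in_i\ge fn_0/2$ and $LW\ge S/8$,

$$\frac1L\sum_{i<L}x_i\le x:=\frac{16N}{Sfn_0}.$$

Suppose the learner succeeds with probability at least $3/4$ on every instance. By Lemma 4, its most likely action at the root of $B_0$ equals $u_{-1}$ with probability at least $0.74$. We also have $f_0\ge32$, $d_i\le\Lambda$ and $L\le H\Lambda$. Lemma 6 and Jensen's inequality now give

$$\frac12\le382\Lambda^2\Big(\eta+4\sqrt{\Lambda x/\eta}\Big).$$

Taking $\eta=1/(1528\Lambda^2)$ yields $x=\Omega(\Lambda^{-7})$. Substituting $f=F_R/32$ and $n_0=\beta H^4/(24\cdot32^2\Lambda\varepsilon^2)$, we obtain

$$N=\Omega\left(\frac{Sfn_0}{\Lambda^7}\right)=\Omega\left(\frac{SA\rho H^4F_R}{\Lambda^8\varepsilon^2}\right).\qquad\square$$

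## D PROOF OF COROLLARIES

*Proof of Corollary 1.* Theorem 1 and $\overline F_R\le HF_R$ give the upper bound.

Since $\Lambda\le H^2\log A$ and $F_R\ge1$, the accuracy condition in (4) holds. Theorem 2 therefore gives the lower bound whenever $\min\{1,\rho\}F_R\ge2^{10}$.

Otherwise, $F_R$ is bounded in terms of $\rho$. We then use Anonymous (2026, Theorem 5): for $S\ge4$, $A\ge2$, $\gamma\ge3/4$ and $\varepsilon\le H/128$, every adaptive learner with failure probability at most $1/4$ needs $\Omega(S\beta H^4/\varepsilon^2)$ samples. □

*Proof of Corollary 2.* The lower bound follows from Theorem 2 and $F_R\ge A\gamma^{2R}$.

If $R\le H$, then $\gamma^{2R}\ge e^{-8/3}$. Also $\beta\ge1$ by (4). The warm start alone, with $\zeta=\varepsilon/(6H)$, attains the stated rate by Lemma 3.

In the other case, put $y=A\gamma^{2R}$, so that $y\ge H\sqrt A\ge H^2$. Since $h_k-1\le(k-1)/2$,

$$H^{k-1}A^{h_k}\gamma^{2R}\le(H\sqrt A)^{k-1}y\le y^k.$$

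Thus $\overline F_R=y$ and $\rho y\ge H$. Theorem 1 gives the claim. □

*Proof of Corollary 3.* For $y>1$, the inequality $F_R\le y$ says that $\lambda R\ge h_j\log A-j\log y$ for all $j$. Equivalently,

$$R\ge\Psi(y):=\frac1\lambda\sum_{j\ge1}\Big(\frac{\log A}j-\log y\Big)_+.$$

By Corollary 1, there is a constant $C_2$ such that, for large $A$ and $g>\log^{C_2}A$,

$$\Psi(g\log^{C_2}A)\le R(g)\le\Psi(g\log^{-C_2}A)+1.$$

If $\log y\sim k^{-1}\log A$, then $\lambda\Psi(y)\sim(h_k-1)\log A$. This proves the first claim.

For the second, take $a>C_2$. Both arguments of $\Psi$ then satisfy $\log y=\Theta(\log\log A)$. With $J=\lfloor\log A/\log y\rfloor$,

$$\lambda\Psi(y)=h_J\log A-J\log y=(\log J+O(1))\log A\sim\log A\,\log\log A.\qquad\square$$
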